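# The Exact Resolution of Deconvolution With Normal Errors

Claude

*Autonomous unpublished manuscript*

A random variable with unknown distribution $F$ is observed only after independent standard normal error has been added. This article determines what $n$ observations reveal about $F$ near any point $x$ around which $F$ has a continuous positive density $f$. With no further assumption, there is a cutoff frequency $\tau_n$. To first order, local detail below the cutoff is fixed by the data, and detail above it is restricted only by positivity. The shortest confidence interval for $F(x)$ that is valid for all distributions therefore has length asymptotic to $2\pi f(x)/\tau_n$, and one procedure attains this length at every such $F$ and $x$. We evaluate the cutoff for densities that are continuous and positive inside an interval of support. It is asymptotic to $(\log n)^{1/2}$ when both tails are heavier than normal, to an explicit multiple of this for normal tails, and to an explicit multiple of $\log n/\log\log n$ on a bounded interval. On a half-line, with a tail no lighter than normal, its order is $(\log n)^{3/4}$. In these cases the best confidence intervals for $f(x)$ under a bound on the $k$th derivative shrink at rate $\tau_n^{-k}$, provided that $f$ lies strictly inside the class and $f^{(k)}$ is continuous at $x$. Neither the support nor the tails need be known.

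KEY WORDS: Adaptive confidence intervals; Deconvolution; Measurement error; Mixing distribution; Moment problem.

## 1. INTRODUCTION

Let $X$ have distribution function $F$, and let $Y=X+Z$ be recorded in its place. The error $Z$ is independent of $X$ and normal with mean 0 and known variance, which we take to be 1. Our question is this: When $F$ generates the sample $Y_1,\dots,Y_n$, which other distributions remain compatible with it?

Carroll and Hall (1988) proved that the minimax rate for a density with $k$ bounded derivatives is $(\log n)^{-k/2}$. They recorded two reservations. A referee suspected that the worst case gives too gloomy a picture, and Spiegelman conjectured that densities on a known interval can be estimated much faster. Both remarks concern how the difficulty of the problem varies with $F$.

Later theory has mostly been minimax. Rates for densities and distribution functions were found by Zhang (1990), Fan (1991), and Dattner and Reiser (2013). Sharp constants over smoothness classes were found by Efromovich (1997) and Butucea and Tsybakov (2008). Meister (2007) showed that compact support improves the rate for densities, and Wu and Yang (2020) obtained the Wasserstein rate $\log\log n/\log n$ for distributions on a bounded interval. Ignatiadis and Wager (2022) constructed confidence intervals by projecting a goodness-of-fit region, as we shall do. These last three articles are the closest to ours. To our knowledge, the best length of such an interval at a given $F$ has not been determined, even when $F$ is normal.

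We describe the whole set of compatible distributions in the limit, after magnification around $x$. The limit is the same for every $F$ with a continuous positive density near $x$: It is what an ideal low-pass filter would leave undetermined. Only the scale $1/\tau_n$ depends on $F$. We compute this scale for the main types of tail behavior and deduce exact first-order lengths of optimal confidence intervals. Thus the minimax rate is the true local rate for smooth positive densities with normal or heavier tails, but not for those with lighter tails or an endpoint. The gain from a bounded support does not require knowing that the support is bounded.

Several ideas are borrowed. Measuring difficulty by a Hellinger neighborhood follows Donoho and Liu (1991), and judging a confidence interval at each distribution separately follows Cai, Low, and Xia (2013). That positivity can improve resolution was shown for sparse signals by Donoho, Johnstone, Hoch, and Stern (1992). Our guide is the classical moment problem, in which finitely many exact moments confine a distribution function to a band (Akhiezer 1965; Lindsay and Basak 2000). The appearance of a common local limit parallels universality for orthogonal polynomials (Lubinsky 2009).

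Section 2 defines and evaluates the cutoff. Section 3 treats probabilities, quantiles, and densities. Proofs are in the Appendix.

## 2. THE CUTOFF FREQUENCY

Put $\ell=\log n$, and let $\phi$ be the standard normal density. When $X$ has distribution $G$, write $g_G(y)=\int\phi(y-t)\,dG(t)$ for the density of $Y$ and $P_G$ for its law. We use the distances

$$H(F,G)=\Big\{\int(g_F^{1/2}-g_G^{1/2})^2\Big\}^{1/2},\qquad d(F,G)=\sup_I|P_F(I)^{1/2}-P_G(I)^{1/2}|,$$

where $I$ ranges over all intervals. Note that $d\le H$. If $nH(F,G_n)^2\to0$, no test distinguishes $G_n$ from $F$. If $nd(F,G_n)^2/\ell\to\infty$, counting observations in an interval does so.

Call $x$ a *regular point* of $F$ if, for some $r\in(0,1]$, $F$ has a continuous positive density $f$ on $[x-2r,x+2r]$. Elsewhere $F$ is arbitrary. Fix such an $r$.

For bounded measurable $\psi$, define the entire function $K\psi(z)=\int\psi(y)\phi(y-z)\,dy$. Then $\psi(Y)$ is unbiased for $K\psi(X)$. Let $\mathcal H_n$ consist of the functions $h=K\psi$, with $\psi$ real, such that

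$$h\ge0\text{ on }\mathbb R,\qquad\int h\,dF\le1,\qquad\int\psi^2g_F\le n,\qquad\sup|\psi|\le n.\tag{2.1}$$

These are nonnegative functions whose means can be estimated with standard error at most 1. Put $M_n(z)=\sup\{|h(z)|:h\in\mathcal H_n\}$, and define the *cutoff*

$$\tau_n=\frac2{\pi r}\int_0^\pi\log M_n(x+re^{i\vartheta})\sin\vartheta\,d\vartheta.\tag{2.2}$$

A wave of frequency $t$ grows like $e^{t|\operatorname{Im}z|}$, and for such growth (2.2) returns $t$.

Call a bounded function $E$ *high-pass* if $\int E\kappa=0$ for every integrable $\kappa$ whose Fourier transform $\hat\kappa(\omega)=\int\kappa(\xi)e^{i\omega\xi}d\xi$ vanishes for $|\omega|\ge1$. Let $\mathcal E$ be the set of high-pass $E$ for which $\xi+E(\xi)$ is nondecreasing. A sequence of distribution functions $G_n$ has *profile* $E$ if

$$\frac{\tau_n}{f(x)}\{G_n(x+\xi/\tau_n)-F(x+\xi/\tau_n)\}\to E(\xi)\tag{2.3}$$

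at every continuity point of $E$.

**Theorem 1.** *Let $x$ be a regular point of $F$.*

*(a) If $nd(F,G_n)^2\le\ell^A$ for some constant $A$, then every subsequence of $G_n$ has a further subsequence with a profile in $\mathcal E$.*

*(b) Every $E\in\mathcal E$ is the profile of a sequence of distributions $G_n$ with $nH(F,G_n)^2\to0$.*

There is no intermediate band of partly visible frequencies on this scale. Theorem 3 will show that, to first order, $\tau_n$ does not depend on $r$. The next result evaluates it.

**Theorem 2.** *At every regular point, $\ell^{1/2}-O(1)\le\tau_n=O(\ell/\log\ell)$. Suppose further that $F$ is concentrated on an open interval $J$ containing $x$ and has a continuous positive density $f$ there.*

*(a) If $J=\mathbb R$ and $-u^{-2}\log f(u)\to1/(2s^2)$ as $|u|\to\infty$, where $0<s<\infty$, then*

$$\tau_n^2\sim\frac{1+s^{-2}}{b\,\operatorname{artanh}(1/b)}\,\ell,\qquad b=(1+2s^2)^{1/2}.\tag{2.4}$$

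*If the limit is 0 (the case $s=\infty$), then $\tau_n^2\sim\ell$.*

*(b) If $J=\mathbb R$ and $-|u|^{-\beta}\log f(u)\to c\in(0,\infty)$ as $|u|\to\infty$, where $\beta>2$, then*

$$\tau_n\sim2D_\beta c^{1/\beta}\Big\{\frac{\beta\ell}{2(\beta-2)\log\ell}\Big\}^{1-1/\beta},\qquad D_\beta=\frac\beta{\beta-1}\Big[\frac{\Gamma\{(\beta+1)/2\}}{\pi^{1/2}\Gamma(\beta/2)}\Big]^{1/\beta}.$$

*(c) If $J=(a_1,a_2)$ is bounded, then $\tau_n\sim\{(x-a_1)(a_2-x)\}^{-1/2}\,\ell/\log\ell$.*

*(d) If $J=(a,\infty)$ with $a$ finite, and $f(u)\ge e^{-Cu^2}$ for some $C$ and all large $u$, then $\tau_n/\ell^{3/4}$ is bounded away from 0 and $\infty$.*

In (a)–(c), the shape of $f$ near $x$ plays no part. A perturbation near $x$ can be concealed by small adjustments far away, and positivity limits those adjustments wherever $F$ has little mass.

## 3. PROBABILITIES, QUANTILES, AND DENSITIES

Intervals $I_n$ for a functional $\theta(G)$ are *honest at level $1-\alpha$* over a class if $\liminf_n\inf_GP_G\{\theta(G)\in I_n\}\ge1-\alpha$, the infimum being over that class. With $P_n$ the empirical distribution of the sample, put

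$$\mathcal C_n=\Big\{G:\sup_I|P_n(I)^{1/2}-P_G(I)^{1/2}|\le2(\ell/n)^{1/2}\Big\}.$$

The *projection interval* is the smallest closed interval containing $\theta(G)$ for every $G\in\mathcal C_n$ in the class. It involves no bandwidth and no estimate of $\tau_n$.

**Theorem 3.** *Projection intervals are honest at level 1. Let the class consist of all distributions, and let $x$ be a regular point of $F$.*

*(a) Under $F$, the projection interval for $G(x)$ has endpoints $F(x)\pm\{1+o_p(1)\}\pi f(x)/\tau_n$.*

*(b) For each $\varepsilon\in(0,1)$, any interval for $G(x)$ that is honest at level $1-\alpha$ contains both points $F(x)\pm(1-\varepsilon)\pi f(x)/\tau_n$ with probability at least $1-2\alpha-o(1)$ under $F$.*

*Both statements also hold for the quantile of order $F(x)$, with center $x$ and half-length $\pi/\tau_n$.*

For example, if $X$ and $Z$ are both standard normal, then $\tau_n^2/\ell$ tends to about 1.754. The best interval for the median has half-length about $2.37\,\ell^{-1/2}$. If $X$ is uniform on $(-1,1)$, the same procedure gives half-length asymptotic to $\pi\log\ell/\ell$.

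For $k\ge1$, let $C_k(B)$ be the class used by Carroll and Hall (1988): the $k$-times differentiable densities for which the density and the absolute value of its $k$th derivative are at most $B$. Define

$$\Gamma_\pm=\sup\{\pm e(0):e\text{ is high-pass},\ e^{(k-1)}\text{ is Lipschitz},\ |e^{(k)}+f^{(k)}(x)|\le B\text{ a.e.}\}.\tag{3.1}$$

These constants are finite, and they are positive when $|f^{(k)}(x)|<B$. If $f^{(k)}(x)=0$, the Bohr–Favard inequality gives $\Gamma_\pm=(4B/\pi)\sum_{j\ge0}(-1)^{j(k+1)}(2j+1)^{-k-1}$. See Hörmander (1954), who also solved the asymmetric problem.

**Theorem 4.** *Let $f\in C_k(B')$ for some $B'<B$, with $f(x)>0$ and $f^{(k)}$ continuous at $x$. Consider intervals for the density at $x$ over the class $C_k(B)$, and let $\varepsilon\in(0,1)$.*

*(a) With probability tending to 1 under $F$, the projection interval lies between the points $f(x)\pm(1+\varepsilon)\Gamma_\pm\tau_n^{-k}$.*

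*(b) In cases (a)–(c) of Theorem 2, any interval that is honest at level $1-\alpha$ contains both points $f(x)\pm(1-\varepsilon)\Gamma_\pm\tau_n^{-k}$ with probability at least $1-2\alpha-o(1)$ under $F$. In case (d), this holds with some positive constant in place of $\Gamma_\pm$.*

## 4. DISCUSSION

Under the conditions of Theorems 2 and 4, the rate for the density is $(\log n)^{-k/2}$ with normal or heavier tails, $(\log n)^{-3k/4}$ on a half-line, and $(\log\log n/\log n)^k$ on a bounded interval. So the improvement that Spiegelman expected is real and can be certified from the data alone, but it leaves the rate logarithmic. Lognormal multiplicative error with known parameters is covered by applying the results to $\log X$.

All statements are first-order limits at fixed $F$ and $x$, and convergence may be slow. We have not determined the constant in Theorem 2(d). Theorems 1, 3, and 4(a) need no tail condition, but we have proved Theorem 4(b) only under the tail conditions of Theorem 2. Points $x$ that are atoms or endpoints, and nonnormal errors, are not treated.

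## APPENDIX: PROOFS

Translate so that $x=0$; this preserves the tail conditions. Write $g=g_F$, $\tau=\tau_n$, and $z=u+iv$. Positive constants $C$ and $c$ do not depend on $n$ and may change from line to line, and $n$ is taken large. A quantity is *negligible* if it is $O(\ell^{-j})$ for every $j$. We define $g_G$ and $H$ by the same formulas for finite positive measures. If $G$ has total mass $\|G\|$, then $|\|G\|^{1/2}-1|\le H(F,G)$, so normalizing $G$ at most doubles $H(F,G)$.

A *test kernel* is a Schwartz function whose Fourier transform has compact support in $(-1,1)$. Fix a test kernel $W$ with $0\le W\le W(0)=1$. Dilation followed by multiplication by $W(\varepsilon\xi)$ shows that test kernels are $L^1$-dense among the functions $\kappa$ in the definition of high-pass.

### A.1 Four Lemmas

Every $h\in\mathcal H_n$ satisfies $|h(z)|\le ne^{v^2/2}$. Hence $\mathcal H_n$ is locally equicontinuous and $M_n$ is continuous. The class contains 1. It also contains $\{1+\cos(\ell^{1/2}z+\vartheta)\}/2$, for which $\psi(y)=\{1+n^{1/2}\cos(\ell^{1/2}y+\vartheta)\}/2$. Therefore $M_n(z)\ge\max\{1,\exp(\ell^{1/2}|v|)/4\}$, and

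$$\ell^{1/2}-C\le\tau\le C\ell.\tag{A.1}$$

On any interval $I$ of length $4r$, a Taylor polynomial of degree $O(\ell)$ approximates $h$ to within 1. A polynomial $p$ of degree $m\ge1$ satisfies $\sup_I|p|\le Cm^2\int_I|p|$. Consequently

$$\sup_Ih\le C\ell^2\Big(1+\int_Ih\Big).\tag{A.2}$$

In particular, $M_n\le C\ell^2$ on $[-2r,2r]$.

For a positive measure $G$ of mass at most 2, put $S_G(z)=\int(t-z)^{-1}dG(t)$ and $S=S_G-S_F$. The first lemma adapts a standard identity of the moment problem, with the equation of Stein (1972) in place of polynomial division.

**Lemma 1.** *For $|z|\le r$ and $v>0$, we have $M_n(z)|S(z)|\le C\{1+nH(F,G)^2\}/v$.*

*Proof.* The function $\log(g/\phi)$ is convex. Hence $g(y)\ge ce^{-C|y|}\phi(y)$, and

$$g(y)\le g(y+t)\exp(ty+t^2/2+Ct),\qquad y,t\ge0,\tag{A.3}$$

with a mirror inequality for $y\le0$. Let $h=K\psi\in\mathcal H_n$. The lower bound on $g$ and the Cauchy–Schwarz inequality give $|h(z)|\le Cn^{1/2}$. Define

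$$\psi_z(y)=\int_0^\infty e^{-t(y-z)-t^2/2}\{\psi(y+t)-h(z)\}\,dt.$$

The same integral over the whole line is 0, so $\int_0^\infty$ may be replaced by $-\int_{-\infty}^0$. Use the first form for $y\ge0$ and the second for $y<0$. This gives $\sup|\psi_z|\le Cn$. For $y\ge0$, (A.3) gives

$$g(y)^{1/2}|\psi_z(y)|\le\int_0^\infty e^{-t^2/4+Ct}g(y+t)^{1/2}|\psi(y+t)-h(z)|\,dt.$$

The case $y<0$ is symmetric, so $\int|\psi_z|^2g\le Cn$ by Minkowski's inequality.

Almost everywhere, $(y-z)\psi_z-\psi_z'=\psi-h(z)$. Integrating against $\phi(y-t)$ gives $(t-z)K\psi_z(t)=h(t)-h(z)$. Thus

$$h(z)S(z)=\int\frac{h(t)}{t-z}\,d(G-F)(t)-\int\psi_z(g_G-g).\tag{A.4}$$

For any bounded $\eta$,

$$\Big|\int\eta(g_G-g)\Big|\le2H\Big(\int|\eta|^2g\Big)^{1/2}+H^2\sup|\eta|.$$

Taking $\eta=\psi_z$ bounds the last term of (A.4) by $C(1+nH^2)$. Taking $\eta=\psi$ bounds $\int h\,dG$ in the same way. Since $h\ge0$, the first term on the right of (A.4) is at most $v^{-1}\int h\,d(F+G)$ in modulus. ∎

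**Lemma 2.** *There is a constant $C_0$ such that, for $|z|\le r/2$,*

$$M_n(z)\le C\ell^2\exp\{\tau|v|(1+C_0|z|)\},\tag{A.5}$$

$$|S(z)|\le C\{1+nH(F,G)^2\}v^{-2}\exp\{-\tau v(1-C_0|z|)\}\qquad(v>0).\tag{A.6}$$

*Proof.* Let $U$ be the bounded harmonic function in the upper half-disc of radius $r$ with boundary values $\log M_n$ on the arc and 0 on the diameter. By odd reflection and Poisson's formula,

$$U(z)=\frac{2rv(r^2-|z|^2)}\pi\int_0^\pi\frac{\log M_n(re^{i\vartheta})\sin\vartheta}{|re^{i\vartheta}-z|^2|re^{-i\vartheta}-z|^2}\,d\vartheta.\tag{A.7}$$

As $\log M_n\ge0$, we obtain $|U(z)-\tau v|\le C_0\tau v|z|$ for $|z|\le r/2$. The maximum principle gives $\log|h|\le U+\log(C\ell^2)$ for $h\in\mathcal H_n$. Since $M_n(\bar z)=M_n(z)$, this proves (A.5).

Put $T=(S_F+i)^{-1}-(S_G+i)^{-1}$. In the upper half-plane $S_F$ and $S_G$ have nonnegative imaginary parts, so $|T|\le\min(2,|S|)$. On the arc, $|r^2-z^2|=2rv$. The function

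$$\log|(r^2-z^2)T(z)|+U(z)$$

is subharmonic and bounded above. Its upper limits on the open diameter are at most $C$, and by Lemma 1 those on the open arc are at most $C+\log(1+nH^2)$. The maximum principle, in which the two corners may be ignored, extends this bound to the half-disc. Finally $|S|\le Cv^{-2}|T|$, which gives (A.6). ∎

The same $\tau$ appears in (A.5) and (A.6), with opposite signs. This is what makes the cutoff sharp.

**Lemma 3.** *Let $G=G_n$ be distribution functions with $nd(F,G)^2\le\ell^A$, and let $\kappa$ be a test kernel. Then $\int\kappa\{\tau(u-u_0)\}\{G(u)-F(u)\}\,du$ is negligible, uniformly in $|u_0|\le\tau^{-1/2}$.*

*Proof.* We first modify $G$ so that Lemma 2 applies. Take $A\ge0$, and put $\sigma(y)=\{g(y)/n\}^{1/2}+1/n$. Splitting the integral defining $g$ at distance $\ell$ from $y$ shows that $g\le C\{g(y)+1/n\}$ on $[y-1/\ell,y+1/\ell]$. The entire function $D(z)=\int_y^z(g_G-g)$ is therefore bounded by $C\ell^A\sigma(y)$ on this interval. It is bounded by $C$ on the disc having this interval as diameter.

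Apply the two-constants theorem in each half-disc. At points with $|z-y|\le2\ell^{-2}$, the arc has harmonic measure at most $C/\ell$. Since $\sigma\ge1/n$ and $n^{C/\ell}=e^C$, we get $|D(z)|\le C\ell^A\sigma(y)$ at these points. By Cauchy's estimates, $g_G-g$ and its first two derivatives are bounded by $\ell^C\sigma(y)$ on $|z-y|\le\ell^{-2}$.

Fix $j\ge2$, and let $\Lambda$ be the symmetric triangular density on $[-\ell^{-j},\ell^{-j}]$. Then $0\le\hat\Lambda\le1$ and $1-\hat\Lambda(u)\le\ell^{-2j}u^2$. Define $dG^*=\hat\Lambda\,dG+(1-\hat\Lambda)\,dF$, a positive measure of mass at most 2. Direct calculation gives

$$(g_{G^*}-g)(y)=\int e^{i\omega y}e^{-\omega^2/2}(g_G-g)(y+i\omega)\Lambda(\omega)\,d\omega.$$

Integrating by parts twice when $|y|>1$, we bound this by $\ell^C\sigma(y)/(1+y^2)$, where $C$ now depends on $j$. Use $(g_{G^*}^{1/2}-g^{1/2})^2\le(g_{G^*}-g)^2/g$ where $g\ge1/n$, and the bound $|g_{G^*}-g|$ elsewhere. The result is

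$$nH(F,G^*)^2\le\ell^C.\tag{A.8}$$

Now let $\hat\kappa$ be supported in $[-\lambda,\lambda]$, with $\lambda<1$, and put $L=\ell^{1/3}$. Using a smooth partition of unity at scale $L$, split $\kappa(\tau u)$ into three parts, with frequencies in $[-2L,2L]$, $[L,\lambda\tau]$, and $[-\lambda\tau,-L]$.

The first part equals $\kappa_1*\phi$, where $\int|\kappa_1|\le e^{CL^2}=n^{o(1)}$. The function $(G-F)*\phi$ is the difference of the distribution functions of $Y$, so it is bounded by $2d(F,G)$. This part contributes $O(n^{-1/3})$.

The other two parts are treated alike, by conjugation. After integration by parts, the second contributes $\int\kappa_2(u-u_0)\,d(G-F)(u)$, where

$$\kappa_2(z)=\int a(\omega)e^{-i\omega z}d\omega,$$

and $a$ is smooth, supported in $[L,\lambda\tau]$, and satisfies $|a^{(m)}|\le C_m\tau^{-1}L^{-m}$. Hence, for every $m$,

$$|\kappa_2(z)|\le C_me^{\lambda\tau\max(v,0)}(1+L|z|)^{-m}.$$

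Replacing $G$ by $G^*$ changes the contribution by $O(\ell^{-2j})$. By Cauchy's formula it then becomes

$$\frac1{2\pi i}\int_{\operatorname{Im}z=v}\kappa_2(z-u_0)\{S_{G^*}(z)-S_F(z)\}\,dz.$$

Take $v=N\tau^{-1}\log\ell$ with $N\ge1$, and fix $r_1\le r/2$ with $C_0r_1\le(1-\lambda)/2$. By (A.6) and (A.8), the portion $|z|\le r_1$ contributes $O(\ell^{C-(1-\lambda)N/2})$, with $C$ independent of $N$. On the rest, $|S_{G^*}-S_F|\le3/v$, and the contribution is $O(\ell^{1+N}L^{-m})$. Choosing first $N$ and then $m$ large makes both $O(\ell^{-j})$. Since $j$ is arbitrary, the lemma follows. ∎

For the converse, put $R=\tau^{1/2}$ and $\chi(\xi)=\exp\{-\xi^2/(2R)\}$.

**Lemma 4.** *Let $q$ be a real trigonometric polynomial whose frequencies all exceed 1 in absolute value. Let $\Delta_n$ be the signed measure with density $a_n(q\chi)(\tau u)$ on $|\tau u|\le R$, where $a_n$ is bounded. Assume that $F+\Delta_n\ge2c_0F$ for some $c_0>0$. Then there are negligible $\delta_n>0$ and positive measures $\nu_n$ of negligible mass such that*

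$$G_n=(1-\delta_n)F+\Delta_n+\nu_n$$

*is positive and $nH(F,G_n)^2\to0$.*

*Proof.* Choose $\varepsilon\in(0,1)$ so that each frequency satisfies $|\omega|\ge1+\varepsilon$. For $h\in\mathcal H_n$ and $|\zeta|\le2R$, (A.5) gives $|h(\zeta/\tau)|\le C\ell^2e^{|\operatorname{Im}\zeta|}$. In $\int_{-R}^Rh(\xi/\tau)e^{i\omega\xi}\chi(\xi)\,d\xi$, replace the path by the other three sides of the rectangle of height $\varepsilon R$, above or below the axis according to the sign of $\omega$. There the integrand is $O(\ell^2e^{-\varepsilon^2R/2})$. Thus

$$\Big|\int h\,d\Delta_n\Big|\le\delta_n\equiv e^{-\varepsilon^2R/4},\qquad h\in\mathcal H_n.\tag{A.9}$$

Choose $\nu_n$ to minimize $H^2=H(F,G_n)^2$ over all finite positive measures. A minimizer exists: A minimizing sequence has bounded mass, vague convergence implies pointwise convergence of the convolutions with $\phi$, and Fatou's lemma applies.

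Every competitor satisfies $G_n\ge c_0F$. Hence $\psi=1-(g/g_{G_n})^{1/2}$ is bounded by a constant, and we may differentiate $H^2$ under the integral sign. As in the gradient condition of Lindsay (1983), adding a point mass to $\nu_n$ shows that $h=K\psi\ge0$ on $\mathbb R$, and rescaling $\nu_n$ shows that $\int h\,d\nu_n=0$. Also $\int\psi^2g\le H^2/c_0$. Scaling $h$ into $\mathcal H_n$ and using (A.9), we find

$$\int h\,d\Delta_n\le\delta_n\Big(\int h\,dF+CHn^{-1/2}+Cn^{-1}\Big).$$

It follows that

$$H^2\le\int\psi(g_{G_n}-g)=\int h\,d\Delta_n-\delta_n\int h\,dF\le C\delta_n(Hn^{-1/2}+n^{-1}).$$

So $nH^2=O(\delta_n)$. The mass of $G_n$ is then $1+o(n^{-1/2})$, and (A.9) with $h=1$ gives $|\Delta_n(\mathbb R)|\le\delta_n$. Therefore $\nu_n$ has negligible mass. ∎

### A.2 Proof of Theorem 1

(a) Write $E_n(\xi)$ for the left side of (2.3). By Lemma 3 and (A.1), for every test kernel $\kappa$,

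$$\sup_{|\xi_0|\le R}\Big|\int\kappa(\xi-\xi_0)E_n(\xi)\,d\xi\Big|\ \text{ is negligible.}\tag{A.10}$$

Choose a test kernel $\kappa\ge0$ that has integral 1 and is positive on $[0,1]$. Since $f$ is bounded near 0, $\tau\int\kappa(\tau u-\xi_0)\,dF(u)\le C$ for $|\xi_0|\le R$. Applying (A.10) to $\kappa'$ gives the same bound for $G_n$. Thus the variation of $E_n$ is uniformly bounded on unit intervals in $[-R,R]$.

Everywhere, $|E_n|\le R^2/f(0)$. By the rapid decay of $\kappa$, $E_n(\xi_0)$ differs from the integral in (A.10) by at most $C$ when $|\xi_0|\le R/2$. Hence $|E_n(\xi)|\le C$ for $|\xi|\le R/2$, and $|E_n(\xi)|\le C\xi^2$ elsewhere.

The nondecreasing functions $\tau\{G_n(\xi/\tau)-F(0)\}/f(0)$ equal $\xi+E_n(\xi)+o(1)$ locally uniformly. Helly's theorem supplies a subsequence with a bounded profile $E$ for which $\xi+E(\xi)$ is nondecreasing. Dominated convergence in (A.10) shows that $E$ is high-pass.

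(b) First let $E$ be a trigonometric polynomial with $\inf E'>-1$ and all frequencies greater than 1 in absolute value. Apply Lemma 4 with $q=E'$ and $a_n=f(0)$; continuity of $f$ gives its hypothesis. Two integrations by parts show that $\int_{-R}^\xi E'\chi\to E(\xi)$, because $E$ has a bounded primitive and $\sup|\chi'|+\int|\chi''|\to0$. After normalization, $G_n$ has profile $E$.

Now let $E\in\mathcal E$ be arbitrary. The Fourier transform of $W(\varepsilon\xi)E(\xi)$ vanishes on $|\omega|\le1-\varepsilon$. Sum the translates of this function by the multiples of a large period. The resulting periodic function has no frequencies in that range, and its distributional derivative is at least $-1-C\varepsilon$. Take a Fejér mean of high order, replace $\xi$ by $(1+2\varepsilon)\xi$, and multiply by $1-C'\varepsilon$ with $C'$ large. This gives trigonometric polynomials of the kind already treated, converging to $E$ locally in $L^1$ as $\varepsilon\to0$. For monotone functions, such convergence is equivalent to convergence at continuity points. A diagonal argument completes the proof. ∎

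### A.3 Proof of Theorem 2

We use three classical facts. Let $\mathrm{He}_m$ be the monic Hermite polynomials for the weight $\phi$, and put $e_m(u)=(m!)^{-1/2}\mathrm{He}_m(u)e^{-u^2/4}$. First, the $e_m$ are uniformly bounded, and for $|t|<1$,

$$\sum_m\frac{t^me_m(u)}{(m!)^{1/2}}=e^{tu-t^2/2-u^2/4},\qquad\sum_mt^me_m(u)^2=(1-t^2)^{-1/2}\exp\Big\{-\frac{(1-t)u^2}{2(1+t)}\Big\}.\tag{A.11}$$

For $m$ divisible by 4, $(\pi m/2)^{1/4}e_m(u)=\cos(m^{1/2}u)+o(1)$ locally uniformly (Szegő 1975, chaps. 5 and 8).

Second, the orthonormal polynomials $p_m$ for the weight $\exp(-c|u|^\beta)$, $\beta>1$, satisfy

$$m^{1/\beta-1}\log|p_m(z)|\to D_\beta c^{1/\beta}|v|\tag{A.12}$$

locally uniformly off the real axis (Rakhmanov 1984). In particular, $\log|e_m(z)|\sim m^{1/2}|v|$ there.

Third, for the uniform weight on $[-1,1]$, $m^{-1}\log|p_m(z)|\to\log|z+(z^2-1)^{1/2}|$ locally uniformly off $[-1,1]$, with the branch for which the limit is positive (Szegő 1975, chap. 8).

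Since $\log M_n\ge0$, Fatou's lemma converts pointwise asymptotic lower bounds for $\log M_n$ into lower bounds for $\tau$.

*Case (a).* For any $s\in(0,\infty)$, put

$$b=(1+2s^2)^{1/2},\qquad\gamma=1+s^{-2}=\frac{b^2+1}{b^2-1},\qquad\rho=\frac{b+1}{b-1},\qquad\theta=(\gamma/b)^{1/2}.$$

The right side of (2.4) is $2\theta^2\ell/\log\rho$. Its coefficient is continuous in $s$ and tends to 1 as $s\to\infty$. In view of (A.1), it suffices to prove the lower bound using any finite $s$ above the true value, and the upper bound using any $s$ below it.

For the lower bound, let $h_m(u)=e^{u^2/(2s^2)}e_m(\theta u)^2$. Then $h_m\ge0$ and $\int h_m\,dF\le C$. For $|t|<1/\rho$, define

$$w(t)=\frac{b(b+1)}{b^2+1}\,\frac{1+t}{1+\rho t},\qquad\text{so that}\qquad\frac1{w(t)}-1=\frac1{s^2}-\theta^2\frac{1-t}{1+t}.$$

On each disc $|t|\le t_0<1/\rho$, the real part of $w$ is smallest at $t_0$. Also $w(1/\rho)=b^2/(b^2+1)$ and $w(\rho^{-2})=1$. Let $\psi_m(y)$ be the coefficient of $t^m$ in

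$$(1-t^2)^{-1/2}w^{1/2}\exp\{(1-w)y^2/2\}.$$

Gaussian integration shows that $K$ maps this function to $(1-t^2)^{-1/2}\exp\{(1/w-1)u^2/2\}$. Hence $K\psi_m=h_m$, by (A.11). Cauchy's estimates on the circles $|t|=\rho^{-2}$ and $|t|=(1-1/m)/\rho$ give

$$\sup|\psi_m|\le C\rho^{2m},\qquad|\psi_m(y)|\le Cm^{1/2}\rho^m\exp\Big\{\frac{y^2}{4(1+s^2)}\Big\}.$$

Because $s$ exceeds the true value, $\int\psi_m^2g\le Cm\rho^{2m}$. With $m=\lfloor\ell/(2\log\rho)\rfloor$, we conclude that $h_m/(Cm^{1/2})\in\mathcal H_n$. By (A.12), $\tau\ge\{2+o(1)\}\theta m^{1/2}$, as required.

For the upper bound we use a Hermite perturbation, as Carroll and Hall (1988) did, with its width matched to $h_m$. Put $\Delta_m(u)=e^{-u^2/(2s^2)}e_m(2^{1/2}\theta u)$. Now $s$ is below the true value, so $f+c\Delta_m\ge0$ for a fixed small $c$. With $\Pi=\gamma(1+1/b)$, (A.11) gives

$$\sum_m\frac{t^m(\Delta_m*\phi)(y)}{(m!)^{1/2}}=\Pi^{-1/2}\exp\Big\{-\frac{y^2+t^2}2+\frac{(y+2^{1/2}\theta t)^2}{2\Pi}\Big\}.$$

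Comparing coefficients yields

$$(\Delta_m*\phi)(y)=\Pi^{-1/2}\rho^{-m/2}\exp\Big\{-\frac{y^2}{4(1+s^2)}\Big\}\,e_m\{(2\rho)^{1/2}\theta y/\Pi\}.$$

Therefore $\int(\Delta_m*\phi)^2/g\le C\rho^{-m}$. Let $m$ be the least multiple of 4 with $\rho^m\ge n$. Lemma 3 applies to the normalized version of $f+c\Delta_m$. Used with $\kappa'$, it shows that

$$m^{1/4}\tau\int\kappa(\tau u)\Delta_m(u)\,du\to0$$

for every test kernel $\kappa$. Suppose that $\theta(2m)^{1/2}\le\lambda\tau$ along a subsequence, with $\lambda<1$. Take $\hat\kappa=1$ on $[-\lambda,\lambda]$. By the cosine approximation to $e_m$, the same expression tends to $(2/\pi)^{1/4}$, a contradiction. Hence $\tau^2\le\{2+o(1)\}\theta^2m$, as required.

*Cases (b) and (c).* Suppose that $P$ is entire of exponential type, nonnegative on $\mathbb R$, and satisfies

$$\int P\,dF\le1,\qquad|P(z)|\le\tfrac12n^{1/2}e^{|z|^2/8}.\tag{A.13}$$

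Then $h(z)=e^{-z^2/4}P(z)$ belongs to $\mathcal H_n$. Indeed, $\psi(y)=\int h(y+iv)\phi(v)\,dv$ is real and bounded by $n^{1/2}$, and $K\psi=h$ because $\hat\psi(\omega)=e^{\omega^2/2}\hat h(\omega)$.

Let $F_1$ have density proportional to $\exp(-c_1|u|^\beta)$ in case (b). In case (c), let $F_1$ be uniform on an interval containing $[-2r,2r]$, and set $\beta=\infty$. Write $p_m$ for its orthonormal polynomials. In case (b) its density is at least $e^{-Cm}$ on $|u|\le m^{1/\beta}$. Expansion in Legendre polynomials therefore gives, in both cases,

$$|p_m(z)|\le e^{Cm}(1+|z|m^{-1/\beta})^m.\tag{A.14}$$

Put $m_\pm=\lfloor(1\pm\varepsilon)\ell/\{2(1-2/\beta)\log\ell\}\rfloor$.

For the lower bound, take $c_1$ below the tail constant in (b), and take the interval to be $[a_1,a_2]$ in (c). Then $\int p_m^2\,dF\le Cm$. By (A.14),

$$\sup_z|p_m(z)|^2e^{-|z|^2/8}\le\exp\{(1-2/\beta)m\log m+Cm\}.$$

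Thus $P=p_m^2/(Cm)$ satisfies (A.13) when $m=m_-$, and

$$M_n(z)\ge c\,\ell^{-1}|p_{m_-}(z)|^2,\qquad|z|=r.\tag{A.15}$$

For the upper bound, take $c_1$ above the tail constant in (b), and take a compact subinterval of $J$ in (c). Then $F\ge c_0F_1$ for some $c_0>0$. Let $Q_m$ be the $m$-point Gauss quadrature distribution of $F_1$, and put $G=F+c_0(Q_m-F_1)$.

Let $\mu_j$ be the difference of the $j$th central moments of $Q_m$ and $F_1$. It vanishes for $j<2m$. By the quadrature remainder formula, the even central moments of $Q_m$ do not exceed those of $F_1$, so $|\mu_j|\le(Cj^{1/\beta})^j$. Jensen's inequality bounds $g_{F_1}$ below by a multiple of the unit-variance normal density with the same mean. The Hermite expansion used by Wu and Yang (2020) now gives

$$H(F,G)^2\le C\sum_{j\ge2m}\frac{\mu_j^2}{j!}\le\exp\{-2(1-2/\beta)m\log m+Cm\},$$

which is at most $1/n$ when $m=m_+$.

The quadrature is exact for $\{p_m(t)^2-p_m(z)^2\}/(t-z)$, and $p_m$ vanishes at its nodes. Hence

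$$S(z)=-\frac{c_0}{p_m(z)^2}\int\frac{p_m(t)^2}{t-z}\,dF_1(t).$$

Splitting at $|t|=m$ and using (A.14) shows that $\int t^2p_m^2\,dF_1\le Cm^2$. By Jensen's inequality, the last integral has imaginary part at least $cvm^{-2}$. Lemma 1 gives

$$M_n(z)\le C\ell^2v^{-2}|p_{m_+}(z)|^2,\qquad|z|=r,\ v>0.\tag{A.16}$$

Insert (A.15) and (A.16) in (2.2), and use the stated asymptotics of $p_m$. In the upper bound we may pass to the limit under the integral, because $p_m$ has real zeros and so $|p_m(u+iv)|$ increases with $v>0$. Each limit function is harmonic in the half-disc and zero on its diameter. By (A.7), the integral in (2.2) returns its normal derivative at 0. This derivative is $D_\beta c_1^{1/\beta}$ in case (b), and $(-a_1'a_2')^{-1/2}$ for the uniform distribution on $[a_1',a_2']$. Let $\varepsilon\to0$, and let the parameters of $F_1$ approach those of $F$. This proves (b) and (c).

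The upper bound used only $F\ge c_0F_1$. Taking $F_1$ uniform on $[-2r,2r]$ gives $\tau=O(\ell/\log\ell)$ at every regular point. The general lower bound is (A.1).

*Case (d).* The entire function $P(z)=\cos^2\{\lambda(z-a)^{1/2}\}$ is nonnegative on $\mathbb R$ and at most 1 on $J$. For large $\lambda$ it satisfies $|P(z)|\le\exp(C\lambda^{4/3}+|z|^2/8)$. Thus (A.13) holds with $\lambda=c\ell^{3/4}$ and $c$ small. Since $\lambda^{-1}\log|P(z)|\to2|\operatorname{Im}(z-a)^{1/2}|>0$ for $v>0$, we obtain $\tau\ge c\ell^{3/4}$.

Conversely, let $h\in\mathcal H_n$, and write $\zeta=z+2r=|\zeta|e^{i\vartheta}$ with $0\le\vartheta\le2\pi$. By (A.2) and the lower bound on $f$, $\log h\le C\zeta^2+C\log\ell$ for real $\zeta\ge0$. On $|\zeta|=\ell^{1/2}$ we have $\log|h|\le2\ell$. In this disc, slit along the positive axis, the maximum principle gives

$$\log|h|\le C\log\ell+C_1\operatorname{Re}(\zeta^2)+C_2\ell^{3/4}|\zeta|^{1/2}\sin(\vartheta/2).$$

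Here we choose first $C_1$ and then $C_2$ large, so that the harmonic function on the right dominates on the boundary. Hence $\log M_n\le C\ell^{3/4}$ on $|z|=r$. ∎

### A.4 Proof of Theorem 3

For coverage, use the probability integral transformation to make the observations uniform. For a fixed interval $I$, Okamoto's (1959) binomial inequality gives

$$\Pr\{|P_n(I)^{1/2}-|I|^{1/2}|\ge t\}\le2e^{-nt^2}.$$

Each interval can be approximated from inside and outside, with error at most $2/n$ in length, by intervals whose endpoints are multiples of $1/n$. Uniformly in $G$, therefore,

$$P_G(G\notin\mathcal C_n)\le2(n+1)^2\exp\{-(2\ell^{1/2}-2^{1/2})^2\}\to0.$$

When $F\in\mathcal C_n$, every $G\in\mathcal C_n$ satisfies $nd(F,G)^2\le16\ell$. So Theorem 1(a) applies to any sequence chosen from this deterministic neighborhood.

Beurling's majorant (see Vaaler 1985), after rescaling, is a function $\Psi\ge1_{(-\infty,0]}$ such that $\int(\Psi-1_{(-\infty,0]})=\pi$ and $\Psi'$ is integrable with Fourier transform supported in $[-1,1]$. For $E\in\mathcal E$, integration by parts gives

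$$0\le\int(\Psi-1_{(-\infty,0]})\,d\{\xi+E(\xi)\}=\pi-E(0+)-\int E\Psi'=\pi-E(0+).$$

The set $\mathcal E$ is invariant under translation and under $E(\xi)\mapsto-E(-\xi)$. Hence $|E|\le\pi$. By monotonicity, $\limsup\tau|G_n(0)-F(0)|\le\pi f(0)$ for every sequence in the neighborhood. Also, $\xi+E(\xi)$ has the sign of $\xi$ when $|\xi|>\pi$. The quantile of $G_n$ of order $F(0)$ is therefore at most $\{\pi+o(1)\}/\tau$ in absolute value.

For the lower bounds, let $E_0$ have period $2\pi$ and equal $\pi-\xi$ on $[0,2\pi)$. Every translate $E_0(\xi-a)$ belongs to $\mathcal E$; take $G_n$ from Theorem 1(b) with this profile. For $-2\pi<a<0$, we have $\tau\{G_n(0)-F(0)\}/f(0)\to\pi+a$. For $|a|<\pi$, the function $\xi+E_0(\xi-a)$ jumps from a negative to a positive value at $a$, so $\tau$ times the quantile tends to $a$. In either problem every limit in $(-\pi,\pi)$ occurs.

The laws of the sample under $G_n$ and $F$ merge in total variation. An honest interval thus covers the value belonging to $G_n$ with probability at least $1-\alpha-o(1)$ under $F$. Using one such sequence on each side proves (b). Taking $\alpha=0$, and combining with the upper bounds, proves (a). ∎

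### A.5 Proof of Theorem 4

(a) Let $G_n$ have density $f_n\in C_k(B)$ and satisfy $nd(F,G_n)^2\le16\ell$. Put $\eta_n(\xi)=\tau^k(f_n-f)(\xi/\tau)$. Lemma 3, applied to derivatives of test kernels, shows that $\kappa*\eta_n\to0$ uniformly on $[-R,R]$ for every test kernel $\kappa$.

Choose $\kappa$ with $\hat\kappa=1$ near 0. Since $|\eta_n^{(k)}|\le2B$, Taylor's formula gives $|\eta_n-\kappa*\eta_n|\le C$. Thus $\eta_n$ is uniformly bounded on $[-R,R]$, and it is at most $B|\xi|^{2k}$ in absolute value elsewhere. By the Arzelà–Ascoli theorem and dominated convergence, every subsequence has a further subsequence converging locally uniformly to a high-pass function $e$. Continuity of $f^{(k)}$ at 0 shows that $e$ satisfies the constraint in (3.1). All limit points of $\eta_n(0)$ therefore lie in $[-\Gamma_-,\Gamma_+]$.

(b) Take $e$ nearly extremal in (3.1). Its intermediate derivatives are bounded, because $e$ and $e^{(k)}$ are. The interval $(-B-f^{(k)}(0),\,B-f^{(k)}(0))$ contains 0. The approximation in the proof of Theorem 1(b) therefore produces a trigonometric polynomial $q$ with three properties: Its frequencies exceed 1 in absolute value, $q(0)$ is as close as we wish to $e(0)$, and $q^{(k)}$ takes values in a compact subset of that interval.

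Let $V_n(u)=\ell^2V(\ell^2u)$, where $V$ is a smooth density with compact support. Choose a distribution $F_1$ such that $F_1*V_n\le CF$. In cases (a)–(c), take respectively a normal distribution with smaller $s$, a density $\propto\exp(-c_1|u|^\beta)$ with a larger tail constant, or a uniform distribution on a smaller interval. By Theorem 2, the limiting ratio of its cutoff $\tau'$ to $\tau$ can be made arbitrarily close to 1. In case (d), take a normal distribution with small variance, truncated to $(a/2,\infty)$; then $\tau'\le C\tau$.

Apply Lemma 4 to $F_1$, with $a_n=(\tau')^{-k}$ and with $R$ and $\chi$ defined from $\tau'$. Put $\mu_n=-\delta_nF_1+\Delta_n+\nu_n$ and $G_n=F+\mu_n*V_n$. This measure is positive for large $n$. Its density is

$$f+(\tau')^{-k}\{(q\chi)(\tau'\,\cdot)\}*V_n,$$

apart from a remainder that is uniformly negligible together with its first $k$ derivatives.

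Uniformly, $(q\chi)^{(k)}=\chi q^{(k)}+o(1)$. Moreover, the $k$th derivative of the perturbation tends to 0 uniformly outside each neighborhood of the origin. Since $f\in C_k(B')$ and $f^{(k)}$ is continuous at 0, the density and its $k$th derivative are eventually bounded in absolute value by a constant less than $B$. The density at 0 is $f(0)+\{q(0)+o(1)\}(\tau')^{-k}$.

Finally, when $p>0$ and $p+t\ge0$, the quantity $\{(p+t)^{1/2}-p^{1/2}\}^2$ lies within absolute constant factors of $t^2/(p+|t|)$. Together with $F_1*V_n\le CF$, and the fact that convolution decreases Hellinger distance, this gives

$$H(F,G_n)^2\le C\,H\{F_1*V_n,(F_1+\mu_n)*V_n\}^2\le C\,H(F_1,F_1+\mu_n)^2=o(1/n).$$

Normalization changes the density by a factor $1+o(n^{-1/2})$, so the normalized density belongs to $C_k(B)$. The argument at the end of the proof of Theorem 3 now applies. ∎
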